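# When is interval mapping distribution-free? Sharp thresholds for likelihood ratio tests in genetic backcross studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit theory of likelihood ratio tests (LRTs) for a quantitative trait locus (QTL) assumes that the shape of the phenotype distribution is known. When the assumed shape is wrong, the tests can show large peaks where no QTL exists. We determine when this happens in a backcross. For the Lander–Botstein test, an explicit functional of the trait distribution and the marker design separates two regimes: the statistic either keeps its usual limit or grows linearly in the sample size. If the genotype probabilities exclude double recombination, the usual limit holds for every trait with finite variance at every marker spacing, and a finite-sample tail bound holds with no assumption on the trait. Under Haldane's model, every spacing fails for some trait, and the test is valid for all unimodal traits with finite variance if and only if no marker gap exceeds an explicit constant, about 59.9 cM. The test for effects in both location and scale diverges for some symmetric unimodal trait, whatever the kernel and the spacing. Permutation thresholds do not restore power. Ignoring double recombination repairs the location test at no cost in local power.

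## 1 Introduction

Interval mapping (Lander and Botstein, 1989) is the standard method for scanning an experimental cross for a QTL. The genotype at a putative locus is unobserved. The method therefore fits a mixture whose weights are computed from the markers, and compares it with a single component by an LRT. The LOD score is the LRT statistic divided by $2\log 10$.

Consider $n$ backcross individuals with phenotypes $Y_i$ and marker data $M_i$. For a position $t$ in the genome $T$, let $\{1+s_i(t)\}/2$ be the probability assigned to genotype $QQ$ on the basis of $M_i$. The working model is

$$
Y_i\mid M_i\ \sim\ \frac{1+s_i(t)}2 f(y;\mu_1,\sigma_1)+\frac{1-s_i(t)}2 f(y;\mu_2,\sigma_2), \tag{1}
$$

where $f(y;\mu,\sigma)=\sigma^{-1}f\{(y-\mu)/\sigma\}$ for a chosen kernel $f$. Two systems of weights are of main interest. In both, the distribution of $s(t)$ is symmetric about zero.

**Design N (no double recombination).** In a marker interval with recombination frequency $r\le 1/2$, the position is indexed by $\theta\in[0,1]$. Then $|s|=1$ with probability $1-r$, and $|s|=|2\theta-1|$ with probability $r$.

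**Design H (Haldane's model).** Let $t$ lie $d_1$ and $d_2$ Morgans from its flanking markers, and put $e_h=e^{-2d_h}$. Then

$$
|s|=\frac{|e_1\pm e_2|}{1\pm e_1e_2}\quad\text{with probability}\quad\frac{1\pm e_1e_2}{2}. \tag{2}
$$

The theory is well developed when the kernel is correct. For the normal kernel with $\sigma_1=\sigma_2$, Chen and Chen (2005) proved that the LRT statistic converges to the supremum of a chi-square process. Chang et al. (2009) related it to a score statistic, and Azaïs et al. (2014) treated a whole chromosome. Liu et al. (2025), our starting point, worked in Design N with a general known kernel and allowed $\sigma_1\ne\sigma_2$. They used the individuals of known genotype to control a likelihood that would otherwise be unbounded. Ekvall et al. (2026) give a general theory for unidentifiable nuisance parameters, with an application to linkage.

In practice the kernel is not known. Broman (2003) reported that interval mapping can behave poorly for traits with a spike. Feenstra and Skovgaard (2004) described spurious LOD peaks in regions of low genotype information and proposed a modified model. Rank methods (Kruglyak and Lander, 1995) are another response. Related harm from unlabelled data is known in semi-supervised learning (Cozman et al., 2003). To our knowledge, no earlier result says for which traits and which marker maps the LRT is valid.

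The general theory of misspecified likelihoods (Kent, 1982; White, 1982; Vuong, 1989) does not settle the question. It reduces it to locating the global maximum of the expected log-likelihood. For (1) this is a nonconcave problem, and a guarantee for an unknown trait requires solving it over an infinite-dimensional class of distributions.

We solve this problem, with five main results.

1. We give an explicit criterion that separates the usual limit from linear divergence (Theorem 1).
2. We characterize the designs that are valid for every trait. Design N always qualifies and Design H never does (Theorem 2).
3. For Design H we find the exact largest marker gap that is valid for all unimodal traits. We also identify the traits that fail on dense maps (Theorem 3).
4. No kernel makes the test for both location and scale distribution-free (Theorem 4).
5. The weights of Design N lose no local power when Haldane's model is true, whereas permutation calibration of a divergent statistic can lose all power (Theorem 5).

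Section 2 states the results, Section 3 evaluates the thresholds, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Main results

We assume Conditions A1–A3 of the Appendix, which Designs N and H satisfy. These conditions concern only the weights used in (1), which need not be the true genotype probabilities. The null hypothesis is that the pairs $(Y_i,M_i)$ are independent and identically distributed, with $Y_i\sim F$ independent of $M_i$. The distribution $F$ need not belong to the working family.

Let $R_n^*(t)$ be twice the log-likelihood ratio for $\mu_1=\mu_2$ in (1), with the normal kernel and a common unknown variance. Put $R_n^*=\sup_tR_n^*(t)$. Let $R_n$ be the corresponding statistic for $(\mu_1,\sigma_1)=(\mu_2,\sigma_2)$, with kernel $f$ and unrestricted scales. No parameter is confined to a bounded set.

### 2.1 Asymptotic properties under the null

Define $\tau(t)=E\{s(t)^2\}$ and

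$$
k_t(x)=\tfrac12E\log\big[1+\{1-s(t)^2\}\sinh^2x\big].
$$

For $S\ge0$, let $\kappa=\kappa(S)\ge0$ solve $\kappa(\kappa+1)=S$, and put

$$
B(S)=\kappa-\tfrac12\log(1+\kappa).
$$

For a nondegenerate random variable $X$ with finite variance, define

$$
G_t(X)=E\,k_t(X)-B(EX^2)+\frac12\log\frac{\operatorname{Var}X}{EX^2}. \tag{3}
$$

Let $\mathcal F$ be the class of distributions with finite variance and at least three support points. For $Y\sim F\in\mathcal F$, put

$$
\Delta(F)=\sup\{G_t(aY+b):\ t\in T,\ a\ne0,\ b\in\mathbb R\}.
$$

Letting $a\to0$ with $b=-aEY$ shows that $\Delta(F)\ge0$. We call $F$ *subcritical* if every $G_t(aY+b)$ in this supremum is negative, and *supercritical* if $\Delta(F)>0$.

Let $y_1,\dots,y_n$ be the standardized phenotypes, so that $\sum y_i=0$ and $\sum y_i^2=n$. Put

$$
Z_n(t)=\{n\tau(t)\}^{-1/2}\sum_{i=1}^n s_i(t)y_i .
$$

Let $Z$ be the centred Gaussian process with covariance $E\{s(t)s(t')\}/\{\tau(t)\tau(t')\}^{1/2}$. For one interval of Design N, this is the process $Z_1$ of Liu et al. (2025).

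**Theorem 1.** *Let $F\in\mathcal F$. Under the null hypothesis:*

*(i) $R_n^*/(2n)\to\Delta(F)<\infty$ almost surely.*

*(ii) If $F$ is subcritical, then*

$$
\sup_t|R_n^*(t)-Z_n(t)^2|=o_p(1)\qquad\text{and}\qquad R_n^*\overset d\to\sup_tZ(t)^2. \tag{4}
$$

The usual critical values are therefore asymptotically exact for a subcritical trait. For a supercritical trait, the type I error tends to one. The next two subsections determine the sign of (3).

### 2.2 Designs that are valid for every trait

Define

$$
\lambda=\sup_{t\in T}\ \sup_{x>0}\frac{k_t(x)}{B(x^2)},\qquad r^*=\inf_{x>0}\frac{B(x^2)}{\log\cosh x}.
$$

We prove that $r^*\ge0.618$. Numerical evaluation, which the proofs do not use, gives $r^*\approx0.822$.

**Theorem 2.**

*(i) Every $F\in\mathcal F$ is subcritical if and only if $\lambda\le1$. If $\lambda>1$, some equal mixture of two normal distributions is supercritical.*

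*(ii) Suppose $\lambda<1$. Let the phenotypes be any fixed numbers, not all equal, so that only the markers are random. There are constants $C,c>0$, depending only on the design, such that*

$$
P(R_n^*>x)\le Ce^{-c\min(x,n)}\quad\text{for all } n \text{ and all } x>0.
$$

*Moreover, (4) holds whenever $\max_iy_i^2=o(n)$.*

*(iii) If $P\{|s(t)|<1\}\le r$ for all $t$, then $\lambda\le r/r^*$. Equality holds if in addition $P\{s(t)=0\}=r$ for some $t$. If $P\{|s(t)|<1\}=1$ for some $t$, then $\lambda>1$.*

In Design N we have $\lambda\le0.5/0.618<1$. Hence (4) holds for every nondegenerate trait with finite variance, including binary traits, at every marker spacing. The tail bound also covers heavy-tailed or mutually dependent phenotypes, provided that they are independent of the markers.

More generally, it is enough that a fraction greater than $1-r^*\approx17.8\%$ of the genotypes be treated as known. No smaller fraction suffices in general. In Design H no genotype between two markers is known exactly, so some trait fails however close the markers are.

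### 2.3 The critical marker spacing under Haldane's model

Let $d$ be the largest gap between adjacent markers, in Morgans. Define

$$
\varepsilon_0(d)=\tfrac14(\tanh d)^{1+e^{-2d}},\qquad
\varepsilon(F)=\inf_{c_1,c_2}\frac{E\min_h(Y-c_h)^2}{\operatorname{Var}Y}.
$$

Thus $\varepsilon(F)$ is the share of the variance left after the best approximation of the trait by two values. The function $\varepsilon_0$ is increasing. Let $d^*$ solve $\varepsilon_0(d^*)=1/9$, that is,

$$
(1+e^{-2d^*})\log\coth d^*=\log(9/4),\qquad d^*\approx0.599. \tag{5}
$$

A distribution is *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. An atom at the mode is allowed.

**Theorem 3.** *Consider Design H.*

*(i) If $d\le d^*$, every unimodal $F\in\mathcal F$ is subcritical. If $d>d^*$, some unimodal $F\in\mathcal F$ with a smooth density is supercritical.*

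*(ii) Every $F\in\mathcal F$ with $\varepsilon(F)<\varepsilon_0(d)$ is supercritical. Conversely, for each $\eta>0$ there is a $d_\eta>0$ such that, for $d<d_\eta$, every $F\in\mathcal F$ with $\varepsilon(F)\ge(1+\eta)\varepsilon_0(d)$ is subcritical.*

*(iii) Each $F\in\mathcal F$ has a critical gap $d(F)\in(0,\infty]$. It is subcritical for $d<d(F)$ and supercritical for $d>d(F)$. Further, $d(F)/\{2\sqrt{\varepsilon(F)}\}\to1$ as $\varepsilon(F)\to0$.*

The constant $1/9$ comes from a spike with a rare uniform tail on one side. A spike at an extreme value is the situation studied by Broman (2003). The main work in Part (i) is to show that no other unimodal trait fails at a smaller gap.

### 2.4 The test for effects in both location and scale

**Theorem 4.** *Suppose $\tau(t)<1$ for some $t$, and that the null hypothesis holds.*

*(i) For every kernel $f$ satisfying Condition A4, there is a mixture $F$ of two centred uniform distributions such that $\liminf R_n/n>0$ almost surely.*

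*(ii) For the normal kernel, the same conclusion holds for every $F$ with finite positive variance whose kurtosis exceeds $1+2/\{1-\tau(t)\}$. In Design N, at $\theta=1/2$, this bound is $1+2/r$.*

Condition A4 holds for every kernel allowed by Liu et al. (2025), including the normal, logistic, extreme-value and $t$ kernels. Their two statistics thus have similar theories when the kernel is correct, but differ sharply when it is not.

The gain in likelihood in Theorem 4 occurs at one fixed parameter value. It therefore survives any nonpositive penalty that is $o(n)$ at each fixed parameter value.

### 2.5 Power analysis

Consider the local alternative

$$
Y_i=Y_i^0+n^{-1/2}\delta\zeta_i . \tag{6}
$$

Here $\zeta_i=\pm1$ codes the genotype at the QTL, and $Y_i^0\sim F$ is independent of $(\zeta_i,M_i)$. We assume in (6) that $F\in\mathcal F$ has variance $\sigma_F^2$ and finite Fisher information for location.

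**Theorem 5.**

*(i) If $F$ is subcritical, then under (6),*

$$
R_n^*\overset d\to\sup_t\Big[Z(t)+\frac{\delta E\{s(t)\zeta\}}{\sigma_F\sqrt{\tau(t)}}\Big]^2 .
$$

*(ii) Suppose the genotypes follow Haldane's model. Let $R_n^{*H}$ and $R_n^{*N}$ be the statistics computed with the weights of Designs H and N. Let $Z_n^H$ be the process $Z_n$ for Design H. For every $F\in\mathcal F$ and every marker spacing,*

$$
R_n^{*N}=\sup_tZ_n^H(t)^2+o_p(1)
$$

*under the null hypothesis, and the same holds under (6). In particular, $R_n^{*N}-R_n^{*H}=o_p(1)$ whenever $F$ is subcritical for Design H.*

*(iii) Consider a fixed alternative with marginal phenotype distribution $F\in\mathcal F$, and let $T=T_1\cup T_2$. Suppose the markers used on $T_1$ are independent of the trait, and that $F$ is supercritical on $T_1$ with value $\Delta_1$. Suppose $T_2$ is a finite set of typed markers, each having squared correlation with the trait below $1-e^{-2\Delta_1}$. Then the level-$\alpha$ permutation test based on $R_n^*$ has limiting power at most $\alpha$.*

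Part (ii) gives a remedy for spurious peaks: treat nonrecombinant individuals as having known genotype, even though double recombination occurs. For normal traits, Rabier (2014) showed that the maxima in the two models have the same limiting law. Part (iii) shows that permutation thresholds (Churchill and Doerge, 1994) keep the level, but can let one spurious peak mask a QTL on another chromosome.

## 3 Numerical illustration

Table 1 evaluates the closed-form thresholds, with $r=(1-e^{-2d})/2$.

**Table 1.** Sufficient conditions for linear divergence under the null hypothesis.

| Marker gap (cM) | 5 | 10 | 20 | 30 | 40 | 59.9 |
|---|---|---|---|---|---|---|
| $R_n^*$, Design H: $\varepsilon(F)$ below | 0.0008 | 0.0038 | 0.0166 | 0.0370 | 0.0615 | 0.1111 |
| $R_n$, normal kernel, Design N: kurtosis above | 43.0 | 23.1 | 13.1 | 9.9 | 8.3 | 6.7 |

The proof of Theorem 3 gives $e^{-2\Delta(F)}\le\varepsilon(F)/\varepsilon_0(d)$. As an example, take a trait with two tight clusters, so that $\varepsilon(F)=0.01$, and one unlinked gap of 30 cM. In the setting of Theorem 5(iii), this gap masks any QTL that explains up to 72% of the variance.

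## 4 Discussion

For the location test, normality can be replaced by a condition on the marker map, which the experimenter knows. With Haldane weights, gaps of at most 59.9 cM protect every unimodal trait with finite variance. With the weights of Design N, neither unimodality nor a limit on the gaps is needed. The test for both location and scale has no such guarantee, so a peak found only by that test should be checked against the shape of the trait.

Three questions remain open. We have not derived the limit of $R_n^*$ on the boundary between the two regimes; in Design H this concerns at most one value of $d$ for each trait. Apart from Theorem 2(ii), the results are asymptotic for fixed $F$, and convergence may be slow near the boundary. Finally, formula (3) uses two genotypes with symmetric weights, so the constants for an intercross require a separate analysis.

## Appendix

### Regularity conditions

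**A1.** The set $T$ is a compact metric space. The marker data $M$ take values $1,\dots,J$ with probabilities $P_1,\dots,P_J$. We have $s(t)=s(t,M)$, where each $s(\cdot,j):T\to[-1,1]$ is continuous.

**A2.** For every $t$, the variables $s(t)$ and $-s(t)$ have the same distribution.

**A3.** $\tau_0=\min_t\tau(t)>0$.

**A4 (Theorem 4 only).** The kernel $f$ is continuous and positive, and $f(y)\le\min(v_0,v_1|y|^{-\beta})$ for some $v_0,v_1>0$ and $\beta>1$.

In Designs N and H, $T$ is a finite union of marker intervals. Condition A4 follows from Conditions A2 and A6 of Liu et al. (2025).

### Three technical lemmas

Put $L(s,x)=\log(\cosh x+s\sinh x)$. Its derivatives in $x$ satisfy $|L'|\le1$ and $L''=1-L'^2$. Hence $L(s,\cdot)$ is convex and 1-Lipschitz, $L(s,0)=0$, and

$$
|L(s,x)-sx-\tfrac12(1-s^2)x^2|\le x^2\min(|x|,1). \tag{7}
$$

By A2, $k_t(x)=E\,L\{s(t),x\}$.

Since $B'(S)=1/\{2(1+\kappa)\}$, the function $B$ is strictly concave, and $S/2-S^2/4\le B(S)\le S/2$. For $x\ge0$,

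$$
\frac{d}{dx}B(x^2)=\frac{2x}{1+\sqrt{1+4x^2}}\ge0.618\min(x,1)\ge0.618\tanh x .
$$

Integrating gives

$$
r^*\ge0.618,\qquad B(S)\ge0.3\min(S,\sqrt S). \tag{8}
$$

**Lemma 1.** *Fix standardized phenotypes $y_1,\dots,y_n$. Put $x_i=a(y_i-m)$ and $S=a^2(1+m^2)$, so that $S=n^{-1}\sum x_i^2$. Then $R_n^*(t)=2\sup_{a,m}\Psi_n(t,a,m)$, where*

$$
\Psi_n(t,a,m)=\sum_iL\{s_i(t),x_i\}-nB(S)-\frac n2\log(1+m^2).
$$

*There is a random variable $\Xi_n$ with $P(\Xi_n>4Jz)\le4Je^{-2z^2}$ for all $z>0$, such that for all $(t,a,m)$,*

$$
\Big|\sum_iL\{s_i(t),x_i\}-\sum_ik_t(x_i)\Big|\le\sqrt{nS}\,\Xi_n. \tag{9}
$$

*Proof.* The statistic is invariant under affine changes of the phenotypes. Write $\mu_1=m+a\sigma^2$, $\mu_2=m-a\sigma^2$ and $u=(1+m^2)/\sigma^2$. The log-likelihood minus its null maximum equals

$$
\sum_iL\{s_i(t),x_i\}+\frac n2\Big(\log u+1-u-\frac Su\Big)-\frac n2\log(1+m^2). \tag{10}
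$$

The middle term has its unique maximum $-nB(S)$ at $u=1+\kappa$. This proves the first claim.

Order the individuals so that $y_1\le\dots\le y_n$, and put $\xi_{ij}=I(M_i=j)-P_j$. The difference in (9) is $\sum_j\sum_i\xi_{ij}L\{s(t,j),x_i\}$. With $b=-am$,

$$
L(s,ay+b)=L(s,b)+ay\,\psi(y),\qquad \psi(y)=\int_0^1L'(s,b+vay)\,dv.
$$

The function $\psi$ is monotone with values in $[-1,1]$. Also $|L(s,b)|\le|b|\le\sqrt S$ and $|a|\le\sqrt S$. Summation by parts gives (9) with

$$
\Xi_n=n^{-1/2}\sum_{j=1}^J\Big\{\Big|\sum_i\xi_{ij}\Big|+3\max_l\Big|\sum_{i\le l}\xi_{ij}y_i\Big|\Big\}.
$$

The tail bound follows from the maximal form of Hoeffding's (1963) inequality, because $\sum y_i^2=n$. ∎

**Lemma 2.** *Let the phenotypes be fixed, with $\max_iy_i^2=o(n)$. Suppose there is a $K_n=O_p(1)$ such that, with probability tending to one, the suprema in Lemma 1 may be restricted to $|a|,|m|\le K_nn^{-1/2}$ for all $t$. Then (4) holds.*

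*Proof.* Since $Es(t)=0$, we have $\sum_is_i(t)y_i=\sum_js(t,j)\sum_i\xi_{ij}y_i$. Apply Lindeberg's theorem to the vector $(n^{-1/2}\sum_i\xi_{ij}y_i)_{j\le J}$. It shows that $Z_n$ converges weakly to $Z$ in $C(T)$.

Next, $\sum_i\xi_{ij}=O_p(n^{1/2})$. Also $\sum_i\xi_{ij}y_i^2=o_p(n)$, because its variance is at most $n\max_i y_i^2$. Fix $K$ and let $|a|,|m|\le Kn^{-1/2}$. Then $\sum|x_i|^3\le nS\max_i|x_i|=o(1)$. By (7), uniformly in these $(a,m)$ and in $t$,

$$
\Psi_n(t,a,m)=a\sqrt{n\tau(t)}\,Z_n(t)-\tfrac12n\tau(t)a^2-\tfrac12nm^2+o_p(1).
$$

The quadratic has maximum $Z_n(t)^2/2$, attained at a point that is $O_p(n^{-1/2})$ uniformly in $t$. Letting $K\to\infty$ proves (4). ∎

The next inequality is a form of the known tail value-at-risk bound for unimodal distributions (Li et al., 2018; Bernard et al., 2020). We include a direct proof.

**Lemma 3.** *If $X$ is unimodal with finite variance, then*

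$$
E|X|\le\tfrac89(EX^2)^{1/2}+\tfrac19|EX|.
$$

*Proof.* After scaling and reflection, assume that $EX^2=1$ and that the mode is $c\ge0$. Put $\mu=EX$. By Khinchine's theorem (Dharmadhikari and Joag-Dev, 1988), $X$ has the law of $c+U(W-c)$, where $U$ is uniform on $[0,1]$ and independent of $W$. Thus $EW=2\mu-c$ and $EW^2=3-2c\mu$.

Let $X_-=\max(-X,0)$. Given $W=-z<0$, the mean of $2X_-$ is $z^2/(z+c)$. Given $W\ge0$, it is zero. The weighted arithmetic–geometric mean inequality gives

$$
z+c\ge(2+c)(z/2)^{2/(2+c)},\qquad(1+c)z+2\ge2(2+c)(z/2)^{(1+c)/(2+c)}.
$$

Hence $(z+c)\{(1+c)z+2\}^2\ge(2+c)^3z^2$. It follows that

$$
E|X|=\mu+2EX_-\le\mu+\frac{E\{(1+c)W-2\}^2}{(2+c)^3}
=\frac{7+10c+7c^2+\mu(2c+2c^2-c^3)}{(2+c)^3}.
$$

Call the right side $h(\mu)$. It is affine in $\mu$, and

$$
\begin{aligned}
(2+c)^3\{8-9h(0)\}&=(c-1)^2(8c+1),\\
(2+c)^3\{1-h(1)\}&=(c-1)^2(2c+1),\\
(2+c)^3\{1-h(-1)\}&=c^2+4c+1.
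\end{aligned}
$$

So $h(0)\le8/9$ and $h(\pm1)\le1$. Therefore $h(\mu)\le(8+|\mu|)/9$ on $[-1,1]$. ∎

### Proof of Theorem 1

*Proof of Part (i).* Assume $EY=0$ and $EY^2=1$. Let $l_n(t,\mu_1,\mu_2,\sigma)$ be the log-likelihood, let $Q=El_n/n$, and put $Q_0=-\frac12\log(2\pi)-\frac12$. The null maximum of $l_n/n$ tends to $Q_0$ almost surely.

Repeat the calculation (10) with expectations in place of averages. For fixed $(t,a,m)$, the maximum of $Q-Q_0$ over $\sigma$ is $G_t\{a(Y-m)\}$ if $a\ne0$, and $-\frac12\log(1+m^2)$ if $a=0$. Hence $\sup Q=Q_0+\Delta(F)$. The strong law at fixed parameter values gives $\liminf R_n^*/(2n)\ge\Delta(F)$.

For the upper bound, choose three intervals of positive $F$-probability that are at positive distance from each other. Any two points $\mu_1,\mu_2$ are both at least a fixed distance from one of these intervals. So there is a $c_0>0$ such that, almost surely for large $n$,

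$$
l_n/n\le-\tfrac12\log(2\pi)-\log\sigma-c_0/\sigma^2
$$

at all parameter values. Thus $l_n/n<Q_0-1$ unless $\sigma$ lies in a fixed compact interval $I\subset(0,\infty)$.

On the compact set $T\times[-\infty,\infty]^2\times I$, the log-likelihood of one observation is bounded above and continuous as a map into $[-\infty,\infty)$. Wald's (1949) covering argument therefore gives, for every closed subset $A$,

$$
\limsup_n\ \sup_Al_n/n\le\max_AQ<\infty\quad\text{almost surely}. \tag{11}
$$

If one of the means is infinite, then $Q\le Q_0+E\log[\{1+s(t)\}/2]\le Q_0-\log2$. Taking $A$ to be the whole set proves Part (i).

*Proof of Part (ii).* For subcritical $F$, the maximum of $Q$ is attained only where $(\mu_1,\mu_2,\sigma)=(0,0,1)$. Fix $\eta\in(0,1)$. By (11), almost surely for large $n$, the suprema in Lemma 1 may be restricted to $|a|,|m|\le\eta$ for all $t$.

On this set, $|x_i|\le2|a|(|Y_i|+1)$ for large $n$. By (7),

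$$
\frac1n\sum_ik_t(x_i)\le\frac{1-\tau(t)}2S+\frac{4S}n\sum_i(|Y_i|+1)^2\min\{2\eta(|Y_i|+1),1\}.
$$

The last average converges almost surely to a limit that tends to zero with $\eta$. For small $\eta$ and large $n$, (9) then yields

$$
\Psi_n\le\sqrt{nS}\,\Xi_n-n\tau_0S/4-nm^2/4 .
$$

So $\Psi_n\ge0$ forces $|a|,|m|\le C\,\Xi_nn^{-1/2}$ for a constant $C$. Since $\Psi_n(t,0,0)=0$, the suprema may be restricted to this region. Finally, $\max_i y_i^2=o(n)$ almost surely. Lemma 2, applied conditionally on the phenotypes, proves (4). ∎

### Proof of Theorem 2

*Proof of Part (i).* Let $\lambda\le1$ and $X=aY+b$ with $a\ne0$. The variable $X^2$ is not constant, because $F$ has at least three support points. Strict concavity gives $Ek_t(X)\le EB(X^2)<B(EX^2)$, so $G_t(X)<0$.

If $\lambda>1$, then $k_t(x_0)>B(x_0^2)$ for some $t$ and $x_0$. Let $X$ be an equal mixture of $N(x_0,\eta^2)$ and $N(-x_0,\eta^2)$. As $\eta\to0$, $G_t(X)\to k_t(x_0)-B(x_0^2)>0$.

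*Proof of Part (ii).* Jensen's inequality gives $\sum_i k_t(x_i)\le\lambda nB(S)$. Put $c_1=0.3(1-\lambda)$. By (8) and (9),

$$
\Psi_n\le\sqrt{nS}\,\Xi_n-nc_1\min(S,\sqrt S)-\frac n2\log(1+m^2).
$$

Suppose $\Xi_n\le c_1\sqrt n/2$. Then the right side is negative for $S\ge1$, and is at most $\Xi_n^2/(4c_1)$ for $S<1$. Hence

$$
P(R_n^*>x)\le P(\Xi_n>c_1\sqrt n/2)+P(\Xi_n^2>2c_1x),
$$

and Lemma 1 gives the tail bound. On the same event, $\Psi_n\ge0$ implies $\sqrt{nS}\le\Xi_n/c_1$ and $n\log(1+m^2)\le\Xi_n^2/(2c_1)$. So Lemma 2 applies.

*Proof of Part (iii).* If $P\{|s(t)|<1\}\le r$, then $k_t(x)\le r\log\cosh x$, with equality when $P\{s(t)=0\}=r$. If $|s(t)|<1$ almost surely, then $k_t(x)=x+O(1)$ as $x\to\infty$. Since $B(x^2)=x-\frac12\log x+O(1)$, it follows that $\lambda>1$. ∎

### Proof of Theorem 3

By (2), $1-s^2=(1-e_1^2)(1-e_2^2)/(1\pm e_1e_2)^2$. For fixed $e_1e_2$, both values are largest when $e_1=e_2$. Thus, within a gap of length $d$, $k_t(x)$ is largest at the midpoint. There it equals

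$$
k(x)=\frac{p_0}2\log(1+w\sinh^2x)+(1-p_0)\log\cosh x,\qquad p_0=\frac{1+e^{-2d}}2,\quad w=\tanh^2d. \tag{12}
$$

For $x\ne0$, this is strictly increasing in $w$ and strictly decreasing in $p_0$. It is therefore strictly increasing in $d$. We need only consider the midpoint of the largest gap, and we drop the subscript $t$.

At that point, put

$$
\ell=-E\log\frac{1+s}2=\log2-\frac{p_0}2\log w,\qquad\text{so that}\qquad e^{-2\ell}=\varepsilon_0(d).
$$

Let $A_1=\operatorname{artanh}s$. It equals $\pm a_0$ with probability $p_0/2$ each and is zero otherwise, where $a_0=\log\coth(d/2)$. Let $A_2$ be independent of $A_1$, with the logistic density $\frac12\operatorname{sech}^2x$. Its variance is $\pi^2/12$.

We have $\log\cosh x=E|x+A_2|-\log2$, since both sides have the same second derivative and the same asymptotes. Also $L(s,x)=\log\cosh(x+A_1)-\log\cosh A_1$. Taking expectations gives

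$$
k(x)=E|x+A_1+A_2|-\ell. \tag{13}
$$

Below, $X=aY+b$ with $a\neq0$, and we write $\mu=EX$, $S=EX^2$ and $\kappa=\kappa(S)$. We prove Part (ii) first.

*Proof of Part (ii).* Let $\operatorname{Var}Y=1$. Take any two means $\mu_1,\mu_2$ and put $\sigma^2=E\min_h(Y-\mu_h)^2$. Bound the mixture density from below by the term whose mean is nearer to $Y$. Since $s$ is symmetric and independent of $Y$, this gives $Q-Q_0\ge-\ell-\log\sigma$. Therefore

$$
\Delta(F)\ge\tfrac12\log\{\varepsilon_0(d)/\varepsilon(F)\},
$$

which proves the first claim.

For the converse, let $d\to0$. Then $p_0\to1$, $w\sim d^2$ and $\ell\sim\log(1/d)$. The choices of "small $d$" below do not depend on $X$ or $F$.

*Case 1: $\kappa\ge\ell^2$.* Put $g(x)=k(x)-|x|+\ell$. It decreases in $|x|$ from $g(0)=\ell$, and

$$
0\le g(x)=E\log\Big(1+\frac{1-s}{1+s}e^{-2|x|}\Big)\le\frac2we^{-2|x|}.
$$

Considering $|x|\le\kappa/2$ and $|x|>\kappa/2$ separately gives $g(x)\le g(\kappa/2)+4\ell(|x|-\kappa)^2/\kappa^2$.

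Let $D=E(|X|-\kappa)^2$ and $V=\operatorname{Var}X$. Then $D\ge\varepsilon(F)V$. Since $S=\kappa^2+\kappa$, formula (3) becomes

$$
G(X)=\frac12+\frac12\log\frac V\kappa-\frac D{2\kappa}+Eg(X)-\ell .
$$

For $\ell>8$ we obtain

$$
\begin{aligned}
G(X)&\le\frac12\Big\{1+\log\frac V\kappa-\Big(1-\frac8\ell\Big)\varepsilon(F)\frac V\kappa\Big\}+\frac2we^{-\ell^2}-\ell\\
&\le-\frac12\log\Big\{\Big(1-\frac8\ell\Big)\frac{\varepsilon(F)}{\varepsilon_0(d)}\Big\}+\frac2we^{-\ell^2}.
\end{aligned}
$$

If $\varepsilon(F)\ge(1+\eta)\varepsilon_0(d)$, this is negative for small $d$.

*Case 2: $\kappa<\ell^2$.* We first show that $k(x)<B(x^2)$ for $0<x\le2\ell^2+2$ when $d$ is small. For $x\le3$, (12) gives $k(x)\le o(1)x^2$, while (8) gives $B(x^2)\ge0.1x^2$. For $x\ge3$, use $w/4\le e^{-2\ell}$ and $x-\frac12\le\kappa(x^2)\le x$ to get

$$
k(x)\le x-p_0\min(x,\ell)+\tfrac12\log2,\qquad B(x^2)\ge x-\tfrac12-\tfrac12\log(1+x).
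$$

These bounds give the claim on $[3,2\ell^2+2]$ once $p_0\ge0.9$ and $\ell$ is large.

Now consider the tangent $B(S)+(x^2-S)/\{2(1+\kappa)\}$. By concavity it is at least $B(x^2)$. It also exceeds $x^2/\{2(1+\kappa)\}$, which is at least $|x|\ge k(x)$ when $|x|\ge2\ell^2+2$. So the tangent exceeds $k(x)$ for every $x$. Taking expectations gives $Ek(X)<B(S)$, and hence $G(X)<0$.

*Proof of Part (i).* Let $Y$ be zero with probability $1-p$ and uniform on $[0,3]$ otherwise. The centres $0$ and $2$ give

$$
\varepsilon(F)\le\frac{p/3}{3p-9p^2/4}\longrightarrow\frac19\qquad(p\to0).
$$

If $d>d^*$, then $\varepsilon(F)<\varepsilon_0(d)$ for small $p$. This strict inequality survives the addition of a small independent normal variable. The convolution of a unimodal law with a log-concave density is unimodal (Ibragimov, 1956). Part (ii) therefore gives a smooth unimodal supercritical trait.

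For the other direction, monotonicity in $d$ allows us to take $d=d^*$, so that $\ell=\log3$. Evaluating (5) shows that $0.3017<e^{-2d^*}<0.3019$. Hence

$$
0.65<p_0<0.651,\qquad w<0.288,\qquad a_0<1.236,\qquad E(A_1+A_2)^2<1.82 .
$$

Let $X$ be unimodal. We show that $G(X)<0$ in three ranges of $S$, after bounding $k$. We use repeatedly that, for any $c$,

$$
\frac{c|\mu|}9+\frac12\log\Big(1-\frac{\mu^2}S\Big)\le\frac{c|\mu|}9-\frac{\mu^2}{2S}\le\frac{c^2S}{162}. \tag{14}
$$

*Step 1: two majorants of $k$.* By (12),

$$
k(x)\le0.325\log(1+0.288\sinh^2x)+0.35\log\cosh x .
$$

This gives $k(1)<0.261$, $k(1.5)<0.571$ and $k(2.5)<1.430$. On $[0,1]$ we have $\sinh^2x\le1.382x^2$ and $\log\cosh x\le x^2/2$, so $k(x)\le0.31x^2$ there. Since $k$ is convex with slope at most one,

$$
k(x)\le
\begin{cases}
0.62x-0.359,&1\le x\le1.5,\\
x-0.929,&x\ge1.5,\\
0.859x-0.7175,&1.5\le x\le2.5,\\
x-1.07,&x\ge2.5 .
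\end{cases}
$$

The first two lines lie below $0.31x^2$, and the last two lie below $0.38x+0.09x^2$. In each case the difference is a quadratic with negative discriminant. Also $0.31x^2\le0.38x+0.09x^2$ on $[0,1.5]$. Thus, for all $x$,

$$
k(x)\le0.31x^2,\qquad k(x)\le0.38|x|+0.09x^2. \tag{15}
$$

*Step 2: $S\le2.25$.* We have $B(2.25)>0.714$. By concavity and (15), $B(S)>0.317S>Ek(X)$. So $G(X)<0$.

*Step 3: $2.25\le S\le14.19$.* Put $v=\sqrt S$. By (14), (15) and Lemma 3,

$$
G(X)\le0.338v+0.091v^2-B(v^2).
$$

The second derivative of $B(v^2)$ in $v$ is $1/\{(\kappa+1)(2\kappa+1)\}$. Here $\kappa\ge1$, so this is at most $1/6<0.182$. The right side is therefore convex in $v$, and it suffices to check the endpoints. At $S=2.25$ it is below $0.712-0.714$. At $S=14.19$, where $\kappa=3.3$, it is below $2.565-2.570$. Both are negative.

*Step 4: $S\ge14.19$.* Take $A_1$ and $A_2$ independent of $X$. By Ibragimov's theorem, $X+A_2$ is unimodal. Apply Lemma 3 conditionally on $A_1$, and then apply Jensen's inequality to the square root. With (13), this gives

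$$
G(X)\le H(S)+\frac19E|\mu+A_1|+\frac12\log\Big(1-\frac{\mu^2}S\Big), \tag{16}
$$

where $H(S)=\frac89\sqrt{S+1.82}-\log3-B(S)$.

The function $H$ is decreasing. Indeed, $H'<0$ is equivalent to $17\kappa^2-47\kappa+83.42>0$, and this quadratic has negative discriminant. Direct evaluation gives $H(14.19)<-0.112$ and $H(20)<-0.141$.

Suppose first that $|\mu|<a_0$. Then $E|\mu+A_1|=p_0a_0+(1-p_0)|\mu|\le a_0$. If $S\ge20$, then

$$
G(X)<-0.141+a_0/9<0 .
$$

If $S\le20$, then by (14),

$$
G(X)<-0.112+\frac{p_0a_0}9+\frac{20(1-p_0)^2}{162}<-0.112+0.090+0.016<0 .
$$

Suppose next that $|\mu|\ge a_0$, so that $E|\mu+A_1|=|\mu|$. Put

$$
q=\kappa+\tfrac12\ge3.8,\qquad \tilde q=\sqrt{q^2+20},\qquad z=q+\tilde q .
$$

Then $S=q^2-\frac14$ and $\tilde q-q=20/z$. The function $x/9+\frac12\log(1-x^2/S)$ is largest at $\mu_*=\tilde q-\frac92$, which satisfies $S-\mu_*^2=9\mu_*$. So (16) gives

$$
G(X)\le\Big(\frac89\sqrt{q^2+1.57}+\frac{\mu_*}9-\kappa\Big)+\frac12\log\frac{\mu_*}\kappa .
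$$

Since $\sqrt{q^2+1.57}\le q+1.57/(2q)$, the bracket is at most $6.28/(9q)+20/(9z)$.

For the logarithm, use $\mu_*(\mu_*+9)=\kappa(\kappa+1)$, together with $\log(x'/x)\ge2(x'-x)/(x'+x)$ for $x'\ge x>0$. This gives

$$
\frac12\log\frac{\mu_*}\kappa=-\frac12\log\frac{\tilde q+9/2}{q+1/2}\le-\frac{20/z+4}{z+5}=-\frac4z .
$$

Therefore $9zG(X)\le6.28\,z/q-16$. Finally, $z/q\le1+\sqrt{1+20/3.8^2}<2.545$ and $6.28\times2.545<16$. Thus $G(X)<0$.

*Proof of Part (iii).* Let $d(F)$ be the supremum of the gaps at which $F$ is subcritical. It is positive by Part (ii), because $\varepsilon(F)>0$. Since $G(X)$ is strictly increasing in $d$, the trait is subcritical below $d(F)$ and supercritical above it. The limit follows from Part (ii) and the relation $\varepsilon_0(d)\sim d^2/4$ as $d\to0$. ∎

### Proof of Theorem 4

Fix $t$ with $\tau(t)<1$ and write $k=k_t$. This function is even and convex, with $k(0)=0$ and $k''(0)=1-\tau(t)>0$. Hence $k(x)\ge c\min(x^2,|x|)$ for some $c\in(0,1]$.

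For two members $f_1,f_2$ of the working family, the expected log-likelihood of one observation is

$$
\tfrac12E\log\{f_1(Y)f_2(Y)\}+E\,k\{h(Y)\},\qquad h=\tfrac12\log(f_1/f_2). \tag{17}
$$

*Proof of Part (i).* We first treat the null fit. Let $F$ have a bounded density and compact support. Choose $\eta>0$ so that every interval of length $2\eta$ has probability at most $(\beta-1)/(4\beta)$. Almost surely, the empirical probabilities of these intervals are eventually at most $(\beta-1)/(2\beta)$.

By A4, $\log f(y;\mu,\sigma)\le\log v_0-\log\sigma$ for all $y$. For $|y-\mu|>\eta$ it is also at most $\log v_1-\beta\log\eta+(\beta-1)\log\sigma$. So for $\sigma\le1$, its expectation and eventually its sample mean are at most $C+\frac12(\beta-1)\log\sigma$.

Both therefore tend to $-\infty$ as $\sigma\to0$ or $\sigma\to\infty$, uniformly in $\mu$ and in large $n$. They also do so as $|\mu|\to\infty$ with $\sigma$ in a compact set. Thus $E\log f(Y;\mu,\sigma)$ has compact upper level sets and attains its maximum. By the uniform law of large numbers on a compact set, the maximized null log-likelihood divided by $n$ converges almost surely to that maximum. It remains to find an $F$ and a pair $(f_1,f_2)$ for which (17) exceeds it.

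Let $F_0$ and $F_1$ be uniform on $[-1,1]$ and $[-\Lambda,\Lambda]$. Put $F_p=(1-p)F_0+pF_1$, with expectation $E_p$. Let $g_p$ maximize $E_p\log g$ over the working family, and call the maximum $V_p$. Suppose, for a contradiction, that for every $p$ and every pair, (17) under $F_p$ is at most $V_p$.

Take $p<p'$ and $(f_1,f_2)=(g_p,g_{p'})$. Applying the supposition under $F_p$ and under $F_{p'}$ gives

$$
E_pk(h)\le E_ph,\qquad E_{p'}k(h)\le-E_{p'}h .
$$

Put $h_0=E_0h$ and $h_1=E_1h$. Adding the two inequalities and using Jensen's inequality gives

$$
(2-p-p')k(h_0)+(p+p')k(h_1)\le(p'-p)(|h_0|+|h_1|).
$$

Let $0<p'\le1/2$ and $p=\gamma p'$, where $\gamma=1-c/2$. The left side is at least $k(h_0)+p'k(h_1)$, and $k(h_1)\ge c(|h_1|-\frac14)$. Hence

$$
\min(h_0^2,|h_0|)\le p'\big(\tfrac12|h_0|+\tfrac14\big).
$$

This forces $|h_0|<1$, and then $|h_0|\le\sqrt{p'}$.

Now sum along $p_j=\gamma^j/2$. For every $j$,

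$$
|E_0\log g_{1/2}-E_0\log g_{p_j}|\le K,\qquad K=\frac{\sqrt2}{1-\sqrt\gamma}.
$$

The constant $K$ does not depend on $\Lambda$. Optimality of $g_p$ gives

$$
(1-p)E_0\log g_p\ge(1-p)V_0+p(E_1\log g_0-V_1).
$$

Letting $p=p_j\to0$, we conclude that $E_0\log g_{1/2}\ge V_0-K$. Exchanging the roles of $F_0$ and $F_1$ gives $E_1\log g_{1/2}\ge V_1-K$.

Write $g_{1/2}=f(\cdot;\mu,\sigma)$. By scale equivariance, both $(\mu,\sigma)$ and $(\mu/\Lambda,\sigma/\Lambda)$ lie in the set

$$
\{(\mu',\sigma'):E_0\log f(Y;\mu',\sigma')\ge V_0-K\}.
$$

This is a compact subset of $\mathbb R\times(0,\infty)$ that does not depend on $\Lambda$. For large $\Lambda$ this is impossible. So (17) exceeds $V_p$ for some $p$ and some pair, and the strong law completes the proof.

*Proof of Part (ii).* Let $EY=0$ and $EY^2=1$. Take $f_1=N(0,e^{2u})$ and $f_2=N(0,e^{-2u})$. Then (17) minus $Q_0$ equals

$$
-\tfrac12(\cosh2u-1)+E\,k\big(\tfrac12Y^2\sinh2u-u\big).
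$$

Divide by $u^2$ and let $u\to0$. By Fatou's lemma, the lower limit is at least $-1+\frac12\{1-\tau(t)\}(EY^4-1)$. This is positive under the stated condition. ∎

### Proof of Theorem 5

*Proof of Part (i).* Finite Fisher information makes (6) contiguous to the null hypothesis (van der Vaart, 1998, Chapters 6 and 7). So the first relation in (4) remains true under (6). Substitute (6) into $Z_n$. By the law of large numbers, this adds $\delta E\{s(t)\zeta\}/\{\sigma_F\sqrt{\tau(t)}\}+o_p(1)$, uniformly in $t$, to the process formed from the $Y_i^0$.

*Proof of Part (ii).* Code the flanking markers as $m_L,m_R\in\{-1,1\}$. The weight in Design N is $s^N(\theta)=\theta m_L+(1-\theta)m_R$. The weight in Design H is

$$
s^H(t)=\frac{e_1+e_2}{1+e_1e_2}\,s^N\{\theta(t)\},\qquad 2\theta(t)-1=\frac{(e_1-e_2)(1+e_1e_2)}{(e_1+e_2)(1-e_1e_2)} .
$$

The map $\theta(t)$ takes the marker interval onto $[0,1]$. The positive factor cancels in $Z_n$, so $\sup Z_n^2$ is identical for the two systems of weights.

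The weights $s^N$ satisfy A1–A3, and $P(|s^N|<1)\le r<1/2$. By Theorem 2, every $F\in\mathcal F$ is subcritical for them. The claims follow from Theorem 1 and contiguity.

*Proof of Part (iii).* At a typed marker, $R_n^*(t)=-n\log(1-\hat\rho_t^2)$, where $\hat\rho_t$ is the sample correlation between the marker and the trait. So $R_n^*(t)/(2n)$ has a limit below $\Delta_1$ at each $t\in T_2$. By Theorem 1(i), $R_n^*=\sup_{T_1}R_n^*(t)$ with probability tending to one.

For every permutation, the supremum over $T$ is at least the supremum over $T_1$. On the event above, the permutation $p$-value for $T$ is therefore at least the one for $T_1$. The latter is a valid $p$-value, because the markers used on $T_1$ are independent of the trait. ∎

## References

Azaïs, J.-M., Delmas, C. and Rabier, C.-E. (2014). Likelihood ratio test process for quantitative trait locus detection. *Statistics*, 48, 787–801.

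Bernard, C., Kazzi, R. and Vanduffel, S. (2020). Range Value-at-Risk bounds for unimodal distributions under partial information. *Insurance: Mathematics and Economics*, 94, 9–24.

Broman, K. W. (2003). Mapping quantitative trait loci in the case of a spike in the phenotype distribution. *Genetics*, 163, 1169–1175.

Chang, M. N., Wu, R., Wu, S. S. and Casella, G. (2009). Score statistics for mapping quantitative trait loci. *Statistical Applications in Genetics and Molecular Biology*, 8, Article 16.

Chen, Z. and Chen, H. (2005). On some statistical aspects of the interval mapping for QTL detection. *Statistica Sinica*, 15, 909–925.

Churchill, G. A. and Doerge, R. W. (1994). Empirical threshold values for quantitative trait mapping. *Genetics*, 138, 963–971.

Cozman, F. G., Cohen, I. and Cirelo, M. C. (2003). Semi-supervised learning of mixture models. *Proceedings of the 20th International Conference on Machine Learning*.

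Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press.

Ekvall, K. O., Hössjer, O., Bottai, M. and Albin, J. M. P. (2026). Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.

Feenstra, B. and Skovgaard, I. M. (2004). A quantitative trait locus mixture model that avoids spurious LOD score peaks. *Genetics*, 167, 959–965.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory of Probability and Its Applications*, 1, 255–260.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika*, 69, 19–27.

Kruglyak, L. and Lander, E. S. (1995). A nonparametric approach for mapping quantitative trait loci. *Genetics*, 139, 1421–1428.

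Lander, E. S. and Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, 121, 185–199.

Li, L., Shao, H., Wang, R. and Yang, J. (2018). Worst-case Range Value-at-Risk with partial information. *SIAM Journal on Financial Mathematics*, 9, 190–218.

Liu, G., Li, P., Liu, Y. and Pu, X. (2025). Hypothesis testing for quantitative trait locus effects in both location and scale in genetic backcross studies. arXiv:2507.14253.

Rabier, C.-E. (2014). On quantitative trait locus mapping with an interference phenomenon. *TEST*, 23, 311–329.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, 57, 307–333.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20, 595–601.

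White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, 50, 1–25.
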